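# On the arithmetic of minimax rates in circular long-memory regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of a circular regression function of Hölder smoothness $s\ge2$, when predictor and errors have long memory and known laws. The errors are a wrapped Gaussian FARIMA$(0,d,2)$ process with Hurst parameter $H_Z$, scale $\sigma$ and a spectral zero at a frequency $\omega\in(0,\pi)$. For $H_Z\ge(s+1)/(2s+1)$ the minimax rate is $n^{H_Z-1}$. Below this threshold, whether that rate can be attained depends on the arithmetic of $\omega$. It is attainable for every $\sigma$ if $\omega$ is $\pi/3$, $\pi/2$ or $2\pi/3$. At any other rational multiple of $\pi$ it is attainable for small $\sigma$ and unattainable for large $\sigma$. At irrational multiples of $\pi$ it is never attainable. For each $\sigma$, only finitely many frequencies allow the threshold to be crossed.

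**Keywords** Circular time series · Long-range dependence · Minimax lower bound · Phase transition · Roots of unity

## 1 Introduction

Long-range dependence limits the precision of nonparametric regression. For real responses and a random design, Efromovich (1999) and Yang (2001) show, under conditions on the error covariances, that the minimax rate is the slower of two rates: the classical one for independent errors (Stone 1980) and the one for estimating a mean. Kulik and Raimondo (2009) treat heteroscedastic errors. Kernel estimation with long memory in both errors and predictors is studied by Mielniczuk and Wu (2004) and Kulik and Lorek (2011).

Beran, Steffens and Ghosh (2022) consider the circular model

$$\vartheta_t=[\mu(\psi_t)+Z_t]\bmod 2\pi\qquad(t=1,\dots,n).\tag{1}$$

Here $Z_t$ is Gaussian with Hurst parameter $H_Z$, and $\psi_t$ is subordinated to a Gaussian process with Hurst parameter $H_X$. For kernels of order $2k$, their rate $n^{H_Z-1}$, their limit theorem and their confidence bands require

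$$H_Z>\max\left\{\frac{H_X+2}{5},\ \frac{2k+1}{4k+1}\right\}.\tag{2}$$

We ask how far (2) can be relaxed if arbitrary estimators are allowed.

The assumptions of that paper on $Z_t$ permit a zero of the spectral density at a frequency $\omega\neq0$, as produced by the simplest seasonal filter. For a FARIMA family of this kind, the first term in (2) can always be removed. Whether the second can be removed depends on the order of $e^{i\omega}$ as a root of unity, and on the noise level. In particular, multiplying the errors by a constant can change the exponent of the minimax rate. Both effects are caused by the reduction modulo $2\pi$.

The closest phenomenon we know of is due to Garban and Sepúlveda (2020), who prove a phase transition for reconstructing the planar Gaussian free field from its fractional parts. Unwrapping of band-limited signals is studied by Romanov and Ordentlich (2019). Neither paper concerns regression rates.

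Our lower bound uses the transform of Zak (1967). Iterated differences along return times of a rotation are used by Cheng et al. (2026) for Bernoulli convolutions with quartic Salem parameter; see also OpenAI (2026) on these measures. Lemma 2 is a construction of that type, made uniform in $\omega$. Lemma 3 follows the general idea of hierarchical error correction (Gács 1986), and one estimator uses tests over a net in the manner of Birgé (1983).

Section 2 contains the definitions and Sect. 3 the results. Consequences for confidence intervals are drawn in Sect. 4. All proofs are in the Appendix.

## 2 Definitions

### 2.1 Definition of the model

Let $B$ be the backshift operator. For $\omega\in(0,\pi)$ put
$$\alpha=e^{i\omega},\qquad Q(z)=1-2z\cos\omega+z^2 ,$$
and let $q\in\{3,4,\dots,\infty\}$ be the multiplicative order of $\alpha$. We observe $(\psi_t,\vartheta_t)_{t\le n}$ from (1), under the following assumptions.

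- **(A1)** $X_t$ is a centred stationary Gaussian process with variance one and autocovariances $\gamma_X(k)\sim c_Xk^{2H_X-2}$, $c_X>0$. Its spectral density $f_X$ lies between two positive multiples of $|\lambda|^{1-2H_X}$ on $[-\pi,\pi]$. The errors are
$$Z_t=\sigma Q(B)(1-B)^{-d}\varepsilon_t,\qquad d=H_Z-\tfrac12,\quad\sigma>0,$$
where the $\varepsilon_t$ are iid $N(0,1)$ and independent of $X$. Both $H_X$ and $H_Z$ lie in $(\frac12,1)$.
- **(A2)** $\psi_t=G^{-1}(\Phi(X_t))$, where $\Phi$ is the standard normal distribution function and $G$ is a distribution function on $[-\pi,\pi)$ with a continuous positive circular density $g$.
- **(A3)** $\mu\in\mathcal M_s$, the class of angle-valued functions for which $m=e^{i\mu}$ has Hölder norm of order $s$ at most $C_0$ on the circle. Here $s\ge2$ and $C_0>1$ are fixed, and constants of modulus one have norm one.

### 2.2 Minimax estimation of the conditional mean direction

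Fix $w^0\in(-\pi,\pi)$. Estimators may be randomized and may use the laws of $\psi$ and $Z$. Differences of angles are taken in $(-\pi,\pi]$.

**Definition 1** A rate $r_n$ is *attainable* if some estimators $\hat\mu_n$ satisfy
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mu\in\mathcal M_s}P\big(|\hat\mu_n(w^0)-\mu(w^0)|>Cr_n\big)=0 .$$
It is the *minimax rate* if, in addition, $\liminf r_n'/r_n>0$ for every attainable rate $r'_n$.

**Remark 1** An arithmetic kernel average of wrapped angles estimates $E(\vartheta_t\mid\psi_t=w^0)$, which in general is not the mean direction. We therefore work with $e^{i\vartheta_t}$, and use none of the limit theorems of Beran et al. (2022).

## 3 Asymptotic results

Assumptions (A1) to (A3) hold throughout. We begin with bounds valid for all parameters.

**Theorem 1** *The rate $n^{H_Z-1}+n^{-s/(2s+1)}$ is attainable. Every attainable rate satisfies $\liminf n^{1-H_Z}r_n>0$.*

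Thus $n^{H_Z-1}$ is the minimax rate for $H_Z\ge(s+1)/(2s+1)$, whatever the value of $H_X$. For $s=2k$, the smoothness that a kernel of order $2k$ exploits, this threshold is the second term in (2). The next two theorems are the main results.

Recall that an irrational $x$ is a Liouville number if, for every $K$, there are infinitely many $p\in\mathbb N$ with $\operatorname{dist}(px,\mathbb Z)<p^{-K}$. These numbers form a null set.

**Theorem 2** *There is an absolute constant $C_*$ such that the minimax rate is $n^{H_Z-1}+n^{-s/(2s+1)}$ in each of the following cases:*

*(a) $q<\infty$, $q\notin\{3,4,6\}$ and $\sigma\ge C_*(\log q)^{-1/6}$;*

*(b) $\omega/2\pi$ is irrational and not a Liouville number, and $\sigma>0$ is arbitrary.*

*If $\omega/2\pi$ is a Liouville number and $\sigma>0$, then no rate $n^{-a}$ with $a>s/(2s+1)$ is attainable.*

**Theorem 3** *There is an absolute constant $c_*>0$ with the following property. Suppose that $q\in\{3,4,6\}$, or that $q<\infty$ and $\sigma\le c_*/q$. Then there are estimators such that, uniformly in $\mu\in\mathcal M_s$,*
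$$\hat\mu_n(w^0)-\mu(w^0)=\bar Z_n+o_p(n^{H_Z-1}),\qquad\bar Z_n=\frac1n\sum_{t=1}^nZ_t .\tag{3}$$
*In particular, the minimax rate is $n^{H_Z-1}$ for all $H_Z,H_X\in(\frac12,1)$.*

**Corollary 1** *Let $H_Z<(s+1)/(2s+1)$, and let $\Omega_\sigma$ be the set of $\omega\in(0,\pi)$ for which $n^{H_Z-1}$ is attainable. For every $\sigma$, this is a finite set of rational multiples of $\pi$. It equals $\{\pi/3,\pi/2,2\pi/3\}$ for $\sigma\ge C_*$. Each rational multiple of $\pi$ in $(0,\pi)$ belongs to $\Omega_\sigma$ for all small $\sigma$.*

**Example 1** For $s=2$ and $H_Z=0.55$, condition (2) with $k=1$ fails. The minimax rates are as follows.

| Frequency | Small $\sigma$ | Large $\sigma$ |
|---|---|---|
| $\omega=\pi/2$ (period 4) | $n^{-0.45}$ | $n^{-0.45}$ |
| $\omega=\pi/6$ (period 12) | $n^{-0.45}$ | $n^{-0.4}$ |
| $\omega=1$ | $n^{-0.4}$ | $n^{-0.4}$ |

**Remark 2** The sums $\sum_{t\le N}\cos(\omega t)Z_t$ have bounded variance, which is the source of the gain in Theorem 3. With real-valued responses, the corresponding sums of the data can be computed, and the proof of (3) applies to all $\omega$ and $\sigma$. With angles, only integer combinations are defined. The weights $2\cos(\omega t)$ are integers exactly when $q\in\{3,4,6\}$.

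Theorem 2 rests on a duality. Let $\eta_t$ be iid $N(0,1)$ and define the noisy oscillator
$$Q(B)\phi_t=\sigma^{-1}\eta_t\quad(t\ge1),\qquad\phi_t=0\quad(t\le0).$$
Its variance grows linearly in $t$. Put
$$\mathcal E_n=1+\max_{t\le n}E\operatorname{var}\big(\phi_t\mid\phi_{t'}\bmod1,\ t'\ge1\big).$$
If the oscillator can be recovered from its fractional parts, then the regression problem is hard.

**Lemma 1** *For every $\epsilon>0$ there is $c>0$ such that, for large $n$, two functions in $\mathcal M_s$ differ at $w^0$ by $c(n\mathcal E_n)^{-s/(2s+1)}$, while the corresponding laws of the data are within $\epsilon$ in total variation.*

**Theorem 4** *In cases (a) and (b) of Theorem 2, $\mathcal E_n=O(1)$. For every irrational $\omega/2\pi$ and every $\sigma>0$, $\liminf\log\mathcal E_n/\log n=0$.*

**Remark 3** For finite $q\notin\{3,4,6\}$ we do not determine the rate between the two bounds on $\sigma$. For Liouville frequencies the lower bound is proved along a subsequence and up to a factor $n^{o(1)}$. The estimators serve to establish attainability and are not intended for practical use.

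## 4 Asymptotic confidence intervals

The leading term in (3) does not depend on $w^0$. The perfectly correlated limit of Beran et al. (2022), and the form of their simultaneous intervals, therefore extend to all $H_Z>\frac12$ in the cases of Theorem 3.

**Corollary 2** *Let $w_1^0,\dots,w^0_l\in(-\pi,\pi)$ and $z>0$. Under the conditions of Theorem 3, the arcs*
$$\hat\mu_n(w^0_j)\pm z\sqrt{\operatorname{var}\bar Z_n}\qquad(j=1,\dots,l)$$
*have simultaneous coverage tending to $2\Phi(z)-1$, uniformly over $\mathcal M_s$. In all cases of Theorem 2, including Liouville frequencies, if $H_Z<(s+1)/(2s+1)$, then any arcs $I_n$ of deterministic length $O(n^{H_Z-1})$ satisfy*
$$\liminf_{n\to\infty}\inf_{\mu\in\mathcal M_s}P(\mu(w^0)\in I_n)\le\tfrac12 .$$

## 5 Appendix: proofs

Write $\chi(x)=e^{2\pi ix}$, let $[x]$ be the integer nearest to $x$, and put $\langle x\rangle=x-[x]$. Ties in $[\cdot]$ and in the principal argument Arg occur below only on null sets. Constants $c,C>0$ may depend on the model parameters, but not on $n$ or $\mu$. An increasing sequence of integers $\ell_j$ is *admissible* if $\log\ell_{j+1}=O(\log\ell_j)$.

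### 5.1 Preliminaries and general bounds

**(P1) Errors.** We have $|1-e^{i\lambda}|^{-2d}\ge\frac14$ and $|1-e^{i\lambda}|^{2-2d}\le4$. By the first inequality, $Z$ has the law of $\frac\sigma2Q(B)\varepsilon$ plus an independent process. By the second, one can simulate an independent Gaussian process $Z'$ such that
$$U_t=(Z_t-Z_{t-1}+Z'_t)/2\pi$$
has the law of $(\sigma/\pi)Q(B)\eta_t$. We use this representation of $U$. Modulo one, we then observe
$$\Theta_t=\frac{\vartheta_t-\vartheta_{t-1}+Z'_t}{2\pi}\equiv\frac{\mu(\psi_t)-\mu(\psi_{t-1})}{2\pi}+U_t .$$

**(P2) Design.** Fix a compact interval $I\subset(-\pi,\pi)$ centred at $w^0$, so short that the average $m_I$ of $m$ over $I$ has modulus at least $\frac12$ for all $\mu$. Since $\inf f_X>0$, $X$ is the sum of a stationary Gaussian process $X'$ and independent white noise. Given $X'$, the $\psi_t$ are independent. If $|X'_t|\le1$, the conditional law of $\psi_t$ dominates a fixed positive multiple of the uniform law on $I$.

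Splitting off this component gives a random set of times $\mathcal T$ such that, given $\mathcal T$ and $(\psi_t)_{t\notin\mathcal T}$, the variables $(\psi_t)_{t\in\mathcal T}$ are iid uniform on $I$. The indicator of $t\in\mathcal T$ is $1\{|X_t'|\le1\}$ times an independent Bernoulli variable, so these indicators are stationary and mixing. Hence the proportion of any large deterministic set of times that lies in $\mathcal T$ tends in probability to a positive constant. The same is true of the times with $t-1,t\in\mathcal T$. The statistician can draw $\mathcal T$ from its conditional law given the design.

**(P3) Covariances.** If $\Delta(\psi_t)$ has Hermite rank at least $k$ in $X_t$, its autocorrelations are bounded by $|\gamma_X|^k$. Fix $k_0$ with $\sum_t|\gamma_X(t)|^{k_0}<\infty$. For real weights $w_t$ and bounded real $\Delta$,
$$E\Big(\sum_tw_t\{\Delta(\psi_t)-\Delta(\psi_{t-1})\}\Big)^2\le C\|\Delta\|_\infty^2\sum_tw_t^2.\tag{4}$$
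Indeed, the spectral density of $\Delta(\psi_t)$ is a mixture of the convolution powers $f_X^{*k}$, with total weight $\operatorname{var}\Delta(\psi_0)$. These powers are uniformly bounded for $k\ge k_0$. For $k<k_0$,
$$f_X^{*k}(\lambda)\le k\sup_{|\lambda|/k\le|x|\le\pi}f_X(x)\le C/|\lambda| .$$
Differencing multiplies the spectral density by $|1-e^{i\lambda}|^2$, which gives (4).

**Proof (of Theorem 1)** Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $h=n^{-1/(2s+1)}$. Let $\mathcal T'$ be the set of even $t\le n$ with $t-1,t\in\mathcal T$, and define
$$\hat a=\frac{|I|}{h|\mathcal T'|}\sum_{t\in\mathcal T'}K\Big(\frac{\psi_t-w^0}{h}\Big)\chi(\Theta_t),\qquad\hat b=\frac1{|\mathcal T'|}\sum_{t\in\mathcal T'}e^{i\vartheta_t}.$$
With probability tending to one, $|\mathcal T'|\ge cn$. Condition on such a $\mathcal T$. The pairs $(\psi_{t-1},\psi_t)$, $t\in\mathcal T'$, are iid uniform on $I^2$, and $U$ is 2-dependent. So $\hat a$ has mean $E\chi(U_0)\,\overline{m_I}\,m(w^0)+O(h^s)$ and variance $O(1/(nh))$. Also, $\hat b$ has mean $R_Zm_I$, where $R_Z=E\cos Z_0>0$, and variance $O(n^{2H_Z-2})$. Since $E\chi(U_0)>0$, the estimator $\operatorname{Arg}(\hat a\hat b)$ attains the stated rate.

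For the lower bound, note that $Q(B)$ applied to the indicator of $\{-1,\dots,n\}$ equals $Q(1)>0$ on $\{1,\dots,n\}$. Parseval's identity and the Cauchy–Schwarz inequality give, for real $a_1,\dots,a_n$,
$$\Big(\sum a_t\Big)^2\le C\operatorname{var}\Big(\sum a_tZ_t\Big)\int_{-\pi}^\pi\min(n^2,\lambda^{-2})|\lambda|^{2d}d\lambda\le Cn^{2-2H_Z}\operatorname{var}\Big(\sum a_tZ_t\Big).$$
Hence the Kullback–Leibler divergence between $\mu\equiv0$ and $\mu\equiv an^{H_Z-1}$ is at most $Ca^2$, even before wrapping. For small $a$, the two-point argument completes the proof. ∎

**Proof (of Lemma 1)** *Step 1: duality.* Let $Y\sim N(0,\Gamma)$ and $\phi\sim N(0,(4\Gamma)^{-1})$ in $\mathbb R^N$, and let $p_v$ be the density of $(Y+v)\bmod2\pi$. We claim that, for every measurable real $\mathbb Z^N$-periodic function $a$,
$$\int(\sqrt{p_v}-\sqrt{p_0})^2\le E(v\cdot\phi-a(\phi))^2.\tag{5}$$

For $f\in L^2(\mathbb R^N)$, the Zak transform
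$$\mathcal Zf(y,x)=\sum_{k\in\mathbb Z^N}f(y+2\pi k)e^{-2\pi ik\cdot x}$$
satisfies $\int_{[0,1]^N}|\mathcal Zf(y,x)|^2dx=\sum_k|f(y+2\pi k)|^2$. Multiplying the Fourier transform $\hat f(x)$ by a bounded $\mathbb Z^N$-periodic function multiplies $\mathcal Zf(y,x)$ by the same function of $x$. This is immediate for characters and follows in general by bounded approximation. Periodic multipliers of modulus one therefore preserve the periodization of $|f|^2$.

Let $\Psi$ be the square root of the density of $Y$. With the unitary normalization, $|\hat\Psi|^2$ is the density of $\phi$. Define $\Psi_a$ by $\hat\Psi_a=e^{-ia}\hat\Psi$. The periodizations of $|\Psi(\cdot-v)|^2$ and $|\Psi_a|^2$ are $p_v$ and $p_0$. By the triangle inequality in $\ell^2(\mathbb Z^N)$, the left side of (5) is at most
$$\|\Psi(\cdot-v)-\Psi_a\|_2^2=E|e^{-iv\cdot\phi}-e^{-ia(\phi)}|^2 .$$
This proves (5).

Now let $N\ge n+2$, let $\mathbf Q$ be the lower triangular $N\times N$ Toeplitz matrix of $Q$, and take $Y=\frac\sigma2\mathbf Q^\top\varepsilon$. Its first $n$ coordinates have the law of $\frac\sigma2Q(B)\varepsilon_t$. The dual vector is $\phi=\sigma^{-1}\mathbf Q^{-1}\eta$, which is the oscillator.

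Compare $\mu\equiv0$ with $\mu=\Delta$. Given the design, apply (5) with $v_t=\Delta(\psi_t)1\{t\le n\}$ and $a(\phi)=E(v\cdot\phi\mid\phi\bmod1)$. Deleting coordinates and adding the independent process of (P1) cannot increase the Hellinger distance. Average over the design and let $N\to\infty$. The squared Hellinger distance between the two laws of the data is then at most
$$\mathcal E_n\sum_{t,t'\le n}|E\Delta(\psi_t)\Delta(\psi_{t'})|.\tag{6}$$

*Step 2: the alternative.* Choose a smooth $b_0$ supported in $(-1,1)$ with $b_0(0)=1$. Choose smooth $b_1,\dots,b_{k_0}$ supported in $(1,2)$ with $\int b_j(x)x^{l-1}dx=1\{j=l\}$ for $1\le l\le k_0$. For a constant $a>0$ put
$$\Delta(w)=ah^s\Big(b_0+\sum_{j\ge1}\beta_jb_j\Big)\Big(\frac{w-w^0}h\Big),\qquad h=(n\mathcal E_n)^{-1/(2s+1)}.$$
With $x^0=\Phi^{-1}(G(w^0))$, impose $E\{\Delta(\psi_0)(X_0-x^0)^{l-1}\}=0$ for $1\le l\le k_0$. After the $l$th equation is divided by $ah^{s+l}$, this linear system for $\beta$ converges, as $h\to0$, to a nonsingular diagonal system. So it has a bounded solution.

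Then $\Delta(\psi_t)$ is centred and has Hermite rank at least $k_0$. By (P3), (6) is at most $Ca^2\mathcal E_nnh^{2s+1}=Ca^2$. Finally $\Delta(w^0)=ah^s$, and $\Delta\in\mathcal M_s$ for small $a$. ∎

### 5.2 Two arithmetic lemmas

The oscillator can be written as
$$\phi_t=\operatorname{Re}(\alpha^tA_t),\qquad A_t=\frac1{i\sigma\sin\omega}\sum_{t'=1}^t\alpha^{1-t'}\eta_{t'} .$$
For an integer polynomial $F(z)=\sum F_kz^k$ and $t\ge0$, the variable
$$\phi^F_t=\sum_kF_k\phi_{t+k}=\operatorname{Re}(\alpha^tF(\alpha)A_t)+W^F_t\tag{7}$$
is determined modulo one by $\phi\bmod1$. The remainder $W_t^F$ is a linear form in $\eta_{t+1},\dots,\eta_{t+\deg F}$ whose coefficients do not depend on $t$. Write its standard deviation as $V(F)/\sigma$, and put $\delta(F)=|F(\alpha)|/\sin\omega$. Note that
$$E\chi(W_t^F)=\exp\{-2\pi^2V(F)^2/\sigma^2\}.$$

**Lemma 2** *(i) Let $q=\infty$. There are $R_j\to\infty$ and integer polynomials $F_{j,l}$ such that, for each fixed $l\ge1$ and as $j\to\infty$,*
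$$R_j^{-l-1}\le|F_{j,l}(\alpha)|\le R_j^{-l},\qquad\deg F_{j,l}=O(R_j),\qquad V(F_{j,l})^2=o(\log R_j).$$
*If $\omega/2\pi$ is not a Liouville number, then $\log R_{j+1}=O(\log R_j)$.*

*(ii) If $q$ is finite and exceeds an absolute constant, there is an integer polynomial $F$ with*
$$0<\delta(F)\le q^{-20},\qquad\deg F\le22q,\qquad V(F)^2\le C(\log q)^{2/3},$$
*where $C$ is absolute.*

**Proof** The remainder in (7) for $(1-z^p)F$ is
$$W_t^F-W_{t+p}^F-\operatorname{Re}\{\alpha^{t+p}F(\alpha)(A_{t+p}-A_t)\}.$$
Hence
$$V((1-z^p)F)\le2V(F)+\sqrt p\,\delta(F).\tag{8}$$
If $p\ge\deg F$, the first two terms are independent and the factor $2$ can be replaced by $\sqrt2$.

Put $N_{-1}=10^4<q$. Whenever $N_j$ has been defined and $N_j<q$, let $p_j$ minimize $|1-\alpha^p|$ over $1\le p\le N_j$, and call the minimum $\epsilon_j$. By Dirichlet's theorem, $0<\epsilon_j\le2\pi/N_j$. We construct polynomials $F_j$ such that, with $\delta_j=\delta(F_j)$,
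$$\deg F_j\le2N_{j-1},\qquad0<\delta_j\le2\epsilon_{j-1}.\tag{9}$$
Take $F_0=(1-z^{p_{-1}})^2$. It satisfies (9) because $\epsilon_{-1}\le|1-\alpha^2|=2\sin\omega$. Moreover $V(F_0)$ is bounded by an absolute constant, since $|\sin k\omega|\le k\sin\omega$.

Given $F_j$, put $N_j=\delta_j^{-2}$, so that $N_j\ge60N_{j-1}$. Stop if $N_j\ge q$. Otherwise
$$\epsilon_j\le2\pi\delta_j^2<\delta_j/2\le\epsilon_{j-1},$$
which forces $p_j>N_{j-1}\ge\frac12\deg F_j$. Let $p_j^*=p_j$ if $p_j\ge\deg F_j$, and $p_j^*=2p_j$ otherwise. Then $\deg F_j\le p_j^*\le N_j<q$. The polynomial $F_{j+1}=(1-z^{p_j^*})F_j$ satisfies (9), and
$$\delta_{j+1}\le4\pi\delta_j^3,\qquad V(F_{j+1})\le\sqrt2\,V(F_j)+1 .$$
It follows that
$$\log(1/\delta_j)\ge3^j,\qquad V(F_j)^2\le C2^j\le C3^{2j/3},\tag{10}$$
with $C$ absolute.

For (i), put $R_j=|1-\alpha^{p_j^*}|^{-1}\ge N_j/4\pi$ and $F_{j,l}=(1-z^{p_j^*})^lF_j$. The three bounds follow from (8) to (10) and $(4\pi R_j)^{-1/2}\le\delta_j\le1$. If $|1-\alpha^p|\ge p^{-K}$ for large $p$, then
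$$R_{j+1}\le N_{j+1}^K=(N_jR_j^2)^K\le(4\pi R_j^3)^K .$$

For (ii), at the stopping index we have $N_{j-1}<q\le N_j$. Thus $3^j\le C\log q$, $\deg F_j\le2q$ and $\delta_j\le q^{-1/2}$. Choose $0<p<q$ with $\alpha^p=e^{2\pi i/q}$, take $F=(1-z^p)^{20}F_j$, and apply (8) twenty times. ∎

Next let $\zeta$ be a primitive $q$th root of unity. For $\beta\in\mathbb Z[\zeta]$, let $\|\beta\|$ be the largest modulus of its conjugates. If $\beta\ne0$, the product of the conjugates is a nonzero integer, so
$$\|\beta\|\ge1,\qquad|\beta|\ge\|\beta\|^{-q}.\tag{11}$$

An *input* is a pair of sequences $y_k\in\mathbb C$, $J_k\in\mathbb Z[\zeta]$ $(k\in\mathbb Z)$. A random input is *$(\lambda,p)$-regular* if the following conditions hold for all $k$; stationarity is not required.

- $y_k=J_k+\xi_k-\xi_{k-1}$.
- $(J_k,\xi_k)$ is an odd function of $(\boldsymbol\eta_{k-2},\boldsymbol\eta_{k-1},\boldsymbol\eta_k)$, where the $\boldsymbol\eta_k$ are independent symmetric random vectors.
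- $Ee^{\lambda|\xi_k|}\le2$ and $E(e^{\lambda\|J_k\|};J_k\ne0)\le p$.

The next lemma recovers arbitrarily long sums of the rare jumps $J_k$ from $y$, with an error that stays bounded in every conjugate.

**Lemma 3** *There is an absolute constant $C_1$ with the following property. For each $\ell$ in an admissible sequence depending on $q$, every input has a decomposition*
$$\sum_{(b-1)\ell<k\le b\ell}J_k=D_b+u_b-u_{b-1}+J_b^*\qquad(b\in\mathbb Z).\tag{12}$$
*Here $D_b,u_b,J_b^*\in\mathbb Z[\zeta]$ are odd functions of the inputs with $(b-3)\ell<k\le b\ell$, and $D_b$ depends only on $y$. If the input is $(1,e^{-C_1q^2})$-regular, then*
$$E\|u_b\|^4+E\|J_b^*\|^4\le C,\qquad P(J_b^*\ne0)\le\exp(-\ell^c),$$
*where $c,C$ depend only on $q$.*

**Proof** Let $C_1$ be a large integer and put
$$r_0=(C_1q^2)^4,\quad r_{j+1}=r_j^2,\quad\lambda_j=12^{-j},\quad p_j=\exp(-r_j^{1/4}),\quad M_j=3(r_j+1)^2(2r_j)^{2q+2}.$$
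Since $q\le r_j^{1/8}$, an absolute choice of $C_1$ ensures $\lambda_j\ge r_j^{-1/4}$ and $M_j\le p_j^{-1/8}$. We describe one step, which turns a $(\lambda_j,p_j)$-regular input into a $(\lambda_{j+1},p_{j+1})$-regular one. The index $j$ is omitted.

*The step.* Let $Y_k$ and $K_k$ have increments $y_k$ and $J_k$; their additive constants play no role. Cut each block $((b-1)M,bM]$ into $r+1$ runs, and each run into $r+1$ cells of length $3(2r)^{2q+2}$. Compute the mean of $Y$ on each cell, and select the first run whose cell means have the smallest diameter. Let $\bar Y_b$ be the mean of $Y$ on that run. Let $k(b)$ be the first index of its first cell on which $J$ vanishes, or $bM$ if there is no such cell.

Put $\epsilon=(2r)^{-q}/13$. By (11), at most one $\beta\in\mathbb Z[\zeta]$ satisfies $\|\beta\|\le r$ and $|\bar Y_b-\bar Y_{b-1}-\beta|\le6\epsilon$. Call it $D_b'$, and put $D_b'=0$ if there is none. Define
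$$u_b'=K_{bM}-K_{k(b)},\qquad J_b'=K_{k(b)}-K_{k(b-1)}-D_b',\qquad y_b'=Y_{bM}-Y_{(b-1)M}-D_b'.$$
The sum of $J$ over block $b$ is $D_b'+u_b'-u_{b-1}'+J_b'$. The new input is $(y',J')$.

*Regularity.* For a regular input, $y_b'=J_b'+\xi_b'-\xi_{b-1}'$ with $\xi_b'=\xi_{bM}+u_b'$. The pair $(J_b',\xi_b')$ is an odd function of three consecutive blocks of the $\boldsymbol\eta_k$. It remains to check the moment bounds.

Let $S$ be the sum of $\|J_k\|$ over blocks $b-1$ and $b$. Hölder's inequality over the residue classes modulo 3 gives
$$Ee^{\lambda S/3}\le(1+p)^{2M/3}\le e .$$
Call the two blocks *good* if $S\le r$ and all their cell means of $\xi$ have modulus at most $\epsilon$. The $\xi_k$ are centred, by oddness. Bernstein's inequality on each residue class shows that a given cell violates its bound with probability at most $12\exp(-c\lambda^2r^2)$, with $c$ absolute. As $\lambda r\ge r^{3/4}$, the blocks fail to be good with probability at most $4e^{-\lambda r/3}$.

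Suppose they are good, and normalize $Y=K+\xi$. By (11) each block has at most $r$ jumps. So some run has no jump, and the selected run has diameter at most $2\epsilon$. The selected run also contains a cell without jumps. Therefore $|\bar Y_b-K_{k(b)}|\le3\epsilon$, and likewise for $b-1$. Hence $J_b'=0$.

In all cases $\|J_b'\|\le S+r$ and $|u_b'|\le S$. By the Cauchy–Schwarz and Jensen inequalities,
$$E(e^{\lambda\|J_b'\|/12};J_b'\ne0)\le e^{\lambda r/12}\,e^{1/4}\,2e^{-\lambda r/6}\le e^{-\sqrt r}=p_{j+1},$$
$$Ee^{\lambda|\xi_b'|/12}\le2^{1/12}e^{1/4}\le2 .$$

*Iteration.* After $j\ge1$ steps we obtain (12) with $\ell_j=M_0\cdots M_{j-1}$. The term $D_b$ is the sum of all corrections $D'$ made in the block, $u_b$ is the sum of one $u'$ from each step, and $J^*$ is the last jump sequence. The range of dependence is at most $2(\ell_1+\dots+\ell_j)\le3\ell_j$.

We have $r_j\le\ell_j\le r_j^{C}$. This gives admissibility and $P(J_b^*\ne0)\le p_j\le\exp(-\ell_j^c)$. At level $j$, $E\|J_k\|^4\le24\lambda_j^{-4}p_j$. So the $L^4$ norm of the corresponding $\|u'\|$ is at most $3M_j\lambda_j^{-1}p_j^{1/4}$, which is summable in $j$. ∎

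### 5.3 The lower bounds

**Proof (of Theorem 4)** It suffices to estimate $A_t$ from $\phi\bmod1$.

*Irrational frequencies.* Call a scale $\rho\ge1$ *reducible* if, for every $t$, there is a rule with the following two properties.

- From $\phi\bmod1$ and any $a\in\mathbb C$ it computes $a'$ with $|a'-a|\le\rho$.
- On an event of probability at least $1-\rho^{-3}$, which does not depend on $a$, $|a-A_t|\le\rho$ implies $|a'-A_t|\le\rho/2$.

We claim that, for fixed $M>20$ and large $j$, every $\rho\in[R_j^{20},R_j^M]$ is reducible.

Write $R=R_j$. By Lemma 2(i) there is $F$ with
$$R^{-3}\le\rho|F(\alpha)|\le R^{-1},\qquad\deg F=O(R),\qquad z:=E\chi(W_0^F)\ge1/R .$$
Choose $\ell\in\{\deg F,\deg F+1\}$ with $|\sin\ell\omega|\ge\frac12\sin\omega$. Put $N=2\lceil\rho\rceil$, $t_k=t+k\ell$ and $b_k=\alpha^{t_k}F(\alpha)$. Let $a'$ maximize
$$\Lambda(a')=\frac1{Nz}\operatorname{Re}\sum_{k=1}^N\chi\big(\phi^F_{t_k}-\operatorname{Re}(b_ka')\big)$$
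over $|a'-a|\le\rho$. At $a'=A_t+h$, the argument of $\chi$ is
$$W_{t_k}^F-\operatorname{Re}(b_kh)+\operatorname{Re}\{b_k(A_{t_k}-A_t)\}.$$

Outside an event of probability $CNe^{-cR}$, all $|A_{t_k}-A_t|$ are at most $R\sqrt\rho$. Dropping the last term then changes $\Lambda$ by at most $2\pi R\rho^{-1/2}\le2\pi R^{-9}$. What remains is an average of independent terms, bounded by $R$ and Lipschitz in $h$ with constant $2\pi/\rho$. Apply Hoeffding's inequality on a grid of mesh $\rho R^{-7}$. With probability at least $1-\rho^{-3}$,
$$\sup_{|h|\le2\rho}|\Lambda(A_t+h)-\Lambda_0(h)|\le CR^{-7},\qquad\Lambda_0(h)=\frac1N\sum_k\cos\{2\pi\operatorname{Re}(b_kh)\}.$$
In this range $|b_kh|\le2/R$, and
$$(\operatorname{Re}b_kh)^2+(\operatorname{Re}b_{k+1}h)^2\ge(1-|\cos\ell\omega|)\,|F(\alpha)h|^2 .$$
Hence $\Lambda_0(h)\le\Lambda_0(0)-cR^{-6}$ for $\rho/2\le|h|\le2\rho$. This proves the claim.

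Suppose now that all scales in $[\rho_0,n]$ are reducible, and let $t\le n$. Start from $a=0$ and apply the rules at $\rho=n,n/2,\dots$ as long as $\rho\ge\rho_0$. If $|A_t|\le n$, the final error is at most $\rho_0$ when no event fails, and at most $3\rho$ when the first failure is at scale $\rho$. If $|A_t|>n$, it is at most $3|A_t|$. The mean squared error is therefore at most
$$\rho_0^2+9\sum_\rho\rho^{-1}+9n^{-2}E|A_t|^4\le\rho_0^2+C .$$

For $n=\lfloor R_j^M\rfloor$ this gives $\mathcal E_n=O(n^{40/M})$, and $M$ is arbitrary. If $\omega/2\pi$ is not a Liouville number, then for large $M$ the intervals $[R_j^{20},R_j^M]$ cover a half-line, so $\mathcal E_n=O(1)$.

*Case (a).* Since $q\notin\{3,4,6\}$, there is a primitive $q$th root of unity $\zeta\ne\alpha^{\pm1}$. Let $F$ be an integer polynomial with $F(\alpha)\ne0$, and let $L\ge\deg F$ be a positive multiple of $q$; both are chosen below. For $k\ge1$ and $0\le a<q$ put
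$$\xi_{k,a}=\frac1{2\pi}\operatorname{Arg}\sum_t\chi\big(\phi_t^F-\operatorname{Re}\{\alpha^aF(\alpha)A_{kL}\}\big),$$
where the sum is over $kL\le t<(k+1)L$ with $t\equiv a\pmod q$. Put $\xi_{0,a}=0$ and
$$x_{k,a}=\operatorname{Re}\{\alpha^aF(\alpha)(A_{kL}-A_{(k-1)L})\}+\xi_{k,a}-\xi_{k-1,a}.$$
The terms involving $A$ cancel modulo one, so $\langle x_{k,a}\rangle$ is a function of $\phi\bmod1$. Define
$$J_k=\sum_a\zeta^a[x_{k,a}],\qquad y_k=-\sum_a\zeta^a\langle x_{k,a}\rangle,\qquad\xi_k=-\sum_a\zeta^a\xi_{k,a},$$
and let all three vanish for $k\le0$. Since $\sum_a(\zeta\alpha^{\pm1})^a=0$, we have $y_k=J_k+\xi_k-\xi_{k-1}$. By (7), $(J_k,\xi_k)$ is an odd function of the $\eta_t$ with $(k-1)L<t\le(k+2)L$. We check the moment bounds for $(1,e^{-C_1q^2})$-regularity.

For large $q$, take $F$ from Lemma 2(ii) and $L=q^{11}$. If $C_*$ is large, then $E\chi(W_0^F)\ge1/q$ and $\sigma\ge1/q$. Increments of $F(\alpha)A_t$ over at most $L$ steps have root mean square at most $q^{-13}$. The $q^{10}$ variables $\chi(W_t^F)$ in each sum split into 22 families of independent variables. By Hoeffding's inequality, their average is within $q^{-3}$ of its mean, except with probability $Ce^{-cq^4}$.

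Hence, outside an event of probability $e^{-q^3}$, all $\xi_{k,a}$ and $x_{k,a}$ are $O(q^{-2})$, so that $J_k=0$ and $|\xi_k|\le\frac12$. In all cases,
$$|\xi_k|\le q/2,\qquad\|J_k\|\le q\big(2+|F(\alpha)(A_{kL}-A_{(k-1)L})|\big).$$
The Cauchy–Schwarz inequality gives both moment bounds once $q$ exceeds an absolute constant.

For the finitely many remaining frequencies take $F=1$ and $L=q$. Then $|\xi_{k,a}|$ and $|x_{k,a}|$ are bounded by $C/\sigma$ times a sum of $3q$ variables $|\eta_t|$. The moment bounds hold for large $\sigma$, and we enlarge $C_*$ accordingly.

Given $N$, apply Lemma 3 with $\ell\ge N$, shifting the index so that a block ends at $N$. This estimates $\sum_{k\le N}J_k$ with an error whose norm $\|\cdot\|$ is bounded in $L^2$, uniformly in $N$. The automorphism $\zeta\mapsto\bar\alpha$ of $\mathbb Z[\zeta]$ preserves that norm. So we can also estimate $\sum_{k\le N}\sum_a\bar\alpha^a[x_{k,a}]$ with bounded mean squared error. Adding the known fractional parts, the same holds for
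$$\sum_{k=1}^N\sum_a\bar\alpha^ax_{k,a}=\frac q2F(\alpha)A_{NL}+\sum_a\bar\alpha^a\xi_{N,a}.$$
The last sum is bounded, $F(\alpha)\neq0$, and $L$ is fixed. Thus $\mathcal E_n=O(1)$. ∎

**Proof (of Theorem 2)** By Lemma 1 and the two-point argument, every attainable rate satisfies $\liminf r_n(n\mathcal E_n)^{s/(2s+1)}>0$. Now apply Theorems 1 and 4. ∎

### 5.4 The upper bound below the threshold

**Lemma 4** *Assume the conditions of Theorem 3. For each $\ell$ in an admissible sequence, there are real functions $T_b,u_b$ of a real sequence $x$, involving only $(x_t)_{(b-3)\ell<t\le b\ell}$, such that $T_b$ depends only on $x\bmod1$. For $x=U$ we have $Eu_b=0$ and $Eu_b^4\le C$, and*
$$\sum_{(b-1)\ell<t\le b\ell}\cos(\omega t)x_t=T_b+u_b-u_{b-1}\tag{13}$$
*holds except with probability $C\exp(-\ell^c)$.*

**Proof** With $\xi_t=-(\sigma/\pi)\alpha^t(\eta_t-\alpha\eta_{t-1})$ we have
$$\alpha^tU_t=\xi_{t-1}-\xi_t.\tag{14}$$

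Suppose first that $\sigma\le c_*/q$. Use the input $J_t=\alpha^t[x_t]$, $y_t=-\alpha^t\langle x_t\rangle$ in Lemma 3, with $\zeta=\alpha$. For $x=U$ and small $\sigma$, Gaussian tail bounds give $Ee^{|\xi_t|}\le2$ and $E(e^{\|J_t\|};J_t\ne0)\le e^{-c/\sigma^2}$, with $c$ absolute. So the input is regular if $c_*$ is small. Take $T_b=\operatorname{Re}(D_b-\sum y_t)$, with the sum over block $b$, and take the real part of the $u_b$ in (12). It is centred by oddness.

Suppose next that $q\in\{3,4,6\}$, so that $2\cos\omega t\in\mathbb Z$. Let $\ell$ be arbitrary. Let $S_t$ have increments $2\cos(\omega t)x_t$, and let $\bar S_b$ be its mean on block $b$. Put
$$a_b=\bar S_b+\frac1{2\pi}\operatorname{Arg}\sum_{(b-1)\ell<t\le b\ell}\chi(S_t-\bar S_b),\qquad T_b=\tfrac12\langle a_b-a_{b-1}\rangle,\qquad u_b=\tfrac12(S_{b\ell}-a_b).$$
Then $T_b$ depends only on $x\bmod1$, and (13) holds whenever $|a_b-a_{b-1}|<\frac12$.

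For $x=U$ we may take $S_t=-2\operatorname{Re}\xi_t$. This sequence is centred, Gaussian and 1-dependent, with $E\chi(S_t)\ge c>0$. Gaussian tail bounds and Hoeffding's inequality give $P(|a_b|\ge\frac14)\le Ce^{-c\ell}$. Finally, $u_b$ is odd and $|u_b|\le|S_{b\ell}-\bar S_b|+1$. ∎

**Proof (of Theorem 3)** After enlarging $C_0$, we may assume $s=2$. All bounds below are uniform in $\mu$.

*Step 1: candidates.* Let $H=\max(H_X,H_Z)$ and $\kappa=(1-H)/4$. The statistic
$$\frac1{2\pi nR_Z}\sum_t\frac{e^{i\vartheta_t-ij\psi_t}}{g(\psi_t)}$$
is unbiased for the $j$th Fourier coefficient of $m$. Its variance is $O(n^{2H-2})$, uniformly in $j$. The coefficients are $O(j^{-2})$, so truncation at $|j|\le n^{2\kappa}$ gives an estimator with $\|\tilde m-m\|_\infty=O_p(n^{-2\kappa})$.

Let $\mathcal N\subset\mathcal M_2$ be a net of radius $n^{-0.65}$ in the supremum distance. By the usual entropy bound for Hölder balls we may take $\log|\mathcal N|=O(n^{0.325})$. Call $\nu\in\mathcal N$ a *candidate* if $\|e^{i\nu}-\tilde m\|_\infty\le2n^{-\kappa}$. With probability tending to one, the net point $\nu_0$ nearest to $\mu$ is a candidate, and all candidates lie in the nonrandom set
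$$\mathcal N_\mu=\{\nu\in\mathcal N:\|\mu-\nu\|_\infty\le5n^{-\kappa}\}.$$
For $\nu\in\mathcal N_\mu$, the difference $\Delta=\mu-\nu$ is a real function with bounded Hölder norm. Modulo one we know
$$x_t=U_t+v_t\equiv\Theta_t-\frac{\nu(\psi_t)-\nu(\psi_{t-1})}{2\pi},\qquad v_t=\frac{\Delta(\psi_t)-\Delta(\psi_{t-1})}{2\pi}.$$

*Step 2: the test.* By admissibility, choose $\ell$ in Lemma 4 with $n^c\le\ell\le n^{\kappa/25}\le n^{0.005}$. Put $K=\lfloor n^{0.65}/\ell\rfloor$ and $L=K\ell$. Cut the sample into $N\asymp n^{0.35}$ segments of $4K$ blocks of length $\ell$. For a segment with central block $b_0$ define
$$a_b=(1-|b-b_0|/K)_+,\qquad S=\sum_ba_bT_b(x),\qquad w_t=a_b\cos\omega t\quad(t\text{ in block }b).$$
The statistic $S$ involves only the $\psi_t$ and $\eta_t$ of its own segment. The segment *passes* if $|S|\le n^{-0.32}$. We *accept* $\nu$ if at least half of the segments pass.

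Fix $v$ with $\|v\|_\infty\le2n^{-\kappa}$. On any window of length $4\ell$, solve $(\sigma/\pi)Q(B)h=v$ with zero initial values. The solution is linear in $v$, and
$$\|h\|_2\le C\ell^{3/2}\|v\|_\infty=o(1),$$
because the power series of $1/Q$ has bounded coefficients. Adding $v$ to $U$ on the window amounts to adding $h$ to $\eta$. The likelihood ratios of such shifts satisfy $E\rho_h\rho_{h'}=e^{h\cdot h'}$. By the Cauchy–Schwarz inequality, for $x=U+v$ the identity (13) fails with probability at most $C\exp(-\ell^c/2)$, and $Eu_b^2\le C$. For two such sequences,
$$|Eu_b(U+v)-Eu_b(U+v')|\le C\ell^{3/2}\|v-v'\|_\infty .$$

When (13) holds in all blocks of the segment, (14) and summation by parts give
$$S=\sum_tw_tv_t-\sum_b(a_b-a_{b+1})(u_b+\operatorname{Re}\xi_{b\ell}).$$
The last sum has $2K$ terms, which are 3-dependent and have coefficients of size $1/K$. Therefore, conditionally on the design and uniformly in $v$,
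$$S=\sum_tw_tv_t+\beta(v)+O_p(n^{-0.3225}),\tag{15}$$
where $\beta$ is nonrandom, $\beta(0)=0$ and $|\beta(v)-\beta(v')|\le C\ell^{3/2}\|v-v'\|_\infty$.

*Step 3: $\nu_0$ is accepted.* For $\nu=\nu_0$, inequality (4) gives $\sum w_tv_t=O_p(n^{-0.325})$, and $\beta(v)=O(n^{-0.64})$. So each segment passes with probability tending to one, uniformly over the segments. By Markov's inequality, $\nu_0$ is accepted with probability tending to one.

*Step 4: inaccurate candidates are rejected.* Let $\Delta_I$ and $\varsigma$ be the mean and standard deviation of $\Delta$ under the uniform law on $I$. Interpolation between $L^2(I)$ and the bound on $\Delta''$ gives
$$\sup_I|\Delta-\Delta_I|\le C\varsigma^{4/5}.\tag{16}$$
Suppose that $\varsigma\ge n^{-0.64}$.

The coefficient of $\Delta(\psi_t)$ in $\sum w_tv_t$ is $(w_t-w_{t+1})/2\pi$. Among any two consecutive times, one has $|\cos\omega t-\cos\omega(t+1)|\ge\sin(\omega/2)\sin\omega$. So the coefficient has modulus at least $c$ at $cL$ or more times of each segment. Call a segment *rich* if at least $c'L$ of these times lie in $\mathcal T$. By (P2), for small $c'>0$, at least three quarters of the segments are rich with probability tending to one. This event does not depend on $\nu$.

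Condition on such a $\mathcal T$ and on $(\psi_t)_{t\notin\mathcal T}$. The segments become independent. In a rich segment, $\sum w_tv_t$ is a sum of independent terms, and its standard deviation is at least
$$c\varsigma n^{0.325}\ge cn^{-0.315}.$$
By (16), each of these terms, and also $\beta(v)$, varies over an interval of length at most $C\ell^{3/2}\varsigma^{4/5}\le C\varsigma n^{0.14}$. This length, the threshold $n^{-0.32}$ and the remainder in (15) are all of smaller order than the standard deviation. By the Berry–Esseen theorem, a rich segment passes with conditional probability at most some $\epsilon_n\to0$, uniformly in $\nu$ and in the conditioning.

Acceptance requires at least $N/4$ rich segments to pass. For large $n$ this has probability at most $2^N\epsilon_n^{N/4}\le e^{-N}$. Since $\log|\mathcal N|=o(N)$, with probability tending to one no $\nu\in\mathcal N_\mu$ with $\varsigma\ge n^{-0.64}$ is accepted.

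*Step 5: the estimator.* Let $\hat\nu$ be the first accepted candidate, or $0$ if there is none. By Steps 3 and 4 and (16), $\mu-\hat\nu$ has oscillation $O(n^{-0.512})$ on $I$, with probability tending to one. Put
$$\hat\mu_n(w^0)=\hat\nu(w^0)+\operatorname{Arg}\sum_t1_I(\psi_t)e^{i(\vartheta_t-\hat\nu(\psi_t))}.$$
Then
$$\hat\mu_n(w^0)-\mu(w^0)=\operatorname{Arg}\Big\{\frac1n\sum_t1_I(\psi_t)e^{iZ_t}+O_p(n^{-0.512})\Big\}.$$
With $p_I=P(\psi_0\in I)$, the real part inside the braces tends in probability to $p_IR_Z>0$. For the imaginary part, write
$$1_I(\psi_t)\sin Z_t=p_IR_ZZ_t+p_I(\sin Z_t-R_ZZ_t)+(1_I(\psi_t)-p_I)\sin Z_t .$$
Let $\gamma_Z$ be the autocovariance function of $Z$. The last two terms are centred, with autocovariances $O(|\gamma_Z|^3)$ and $O(|\gamma_X\gamma_Z|)$. Their averages are thus $o_p(n^{H_Z-1})$, which proves (3). Since $\operatorname{var}\bar Z_n\asymp n^{2H_Z-2}$, Theorem 1 shows that the rate is minimax. ∎

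**Proof (of Corollary 1)** Here $1-H_Z>s/(2s+1)$. By Theorem 2, $\omega\in\Omega_\sigma$ implies that $q\in\{3,4,6\}$, or that $q$ is finite and $\log q<(C_*/\sigma)^6$. This leaves finitely many frequencies, and only $q\in\{3,4,6\}$ when $\sigma\ge C_*$. Theorem 3 gives the remaining assertions. ∎

**Proof (of Corollary 2)** The first assertion follows from (3), because $\bar Z_n$ is Gaussian. For the second, use Lemma 1 and Theorem 4. Along a subsequence, $I_n$ is too short to contain the values at $w^0$ of both functions in Lemma 1. Their coverage probabilities then sum to at most $1+\epsilon$, and $\epsilon$ is arbitrary. ∎

## References

Beran J, Steffens B, Ghosh S (2022) On nonparametric regression for bivariate circular long-memory time series. Stat Pap 63:29–52

Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. Z Wahrscheinlichkeitstheorie Verw Geb 65:181–237

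Cheng G, Fang X, Ma X, Zhang H (2026) Strict correlation-dimension drop for quartic Salem Bernoulli convolutions. arXiv:2610.09902

Efromovich S (1999) How to overcome the curse of long-memory errors. IEEE Trans Inf Theory 45:1735–1741

Gács P (1986) Reliable computation with cellular automata. J Comput Syst Sci 32:15–78

Garban C, Sepúlveda A (2020) Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284

Kulik R, Lorek P (2011) Some results on random design regression with long memory errors and predictors. arXiv:1102.4372

Kulik R, Raimondo M (2009) Wavelet regression in random design with heteroscedastic dependent errors. Ann Stat 37:3396–3430

Mielniczuk J, Wu WB (2004) On random-design model with dependent errors. Stat Sin 14:1105–1126

OpenAI (2026) Arithmetic classification and non-Pisot singularity for Bernoulli convolutions. Preprint, github.com/openai/math

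Romanov E, Ordentlich O (2019) Above the Nyquist rate, modulo folding does not hurt. IEEE Signal Process Lett 26:1167–1171

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Stat 8:1348–1360

Yang Y (2001) Nonparametric regression with dependent errors. Bernoulli 7:633–655

Zak J (1967) Finite translations in solid-state physics. Phys Rev Lett 19:1385–1387
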